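# Minimax Parameter Estimation for Stable Linear Systems with Input-Driven High-Pass Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarker, Fisher, Gaudio and Annaswamy proposed exciting a linear system with a few slow sinusoids, so that high-pass unmodeled dynamics stay quiet while the parameters are estimated. This paper determines how accurate that method, or any other, can be. We consider a stable, controllable system started at rest, with nonzero but possibly degenerate Gaussian process noise. The unmodeled dynamics are a causal function of the input, with energy bounded by that of the $p$th power of the input after a known high-pass filter. We find the local minimax estimation error up to constant factors, over all estimators and all power-limited inputs, including feedback. Whenever this error is small, least squares with a tuned and tapered sum of sinusoids attains it.

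For the filter $(1-z^{-1})^r$, with $r,p\ge1$ and fixed noise and input power, the error after $T$ steps is of order
$$T^{-\frac12\left(1-\frac1p\min\{1,\ \nu/r\}\right)},$$
where $\nu$ is the controllability index of the part of the state that the process noise does not reach. The best white Gaussian input gives $T^{-\frac12(1-1/p)}$. Hence spectral lines improve the worst-case rate exactly when $r>\nu$. If $p=1$ and $r\le\nu$, no experiment is uniformly consistent.

## 1. Introduction

Models of physical systems are usually trusted at low frequencies and small amplitudes. An identification experiment must therefore excite the modeled dynamics while leaving the unmodeled ones nearly at rest. Sarker et al. [1] address this problem with deterministic inputs made of spectral lines. They bound the least-squares error in terms of the input spectrum, and argue that under high-pass unmodeled dynamics it can be made arbitrarily small by lowering the frequencies. They also show that least squares can be inconsistent under white noise.

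Lowering the frequencies has a cost. Under a slow input, the state of a stable system is nearly a static function of the input, so the regressors become nearly collinear. This leaves two questions. What is the smallest error that any experiment can achieve? And does the advantage over white noise persist when least squares is replaced by the best estimator?

We answer both questions, up to constants, in a neighborhood of any stable, controllable system with Gaussian noise and input-driven unmodeled dynamics. The answer is a comparison between the order of the high-pass filter and two controllability indices. In certain directions, a change of the parameters acts on the trajectory as a high-pass filter of the input, and the unmodeled dynamics can cancel it.

## 2. Problem Formulation

We use the model of [1], with Gaussian noise:
$$x_{k+1}=Ax_k+Bu_k+w_k+\sigma H\xi_k,\qquad x_0=0,\qquad w=f(u).\tag{1}$$
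Here $x_k\in\mathbb R^n$ is observed, $u_k\in\mathbb R^m$, and the $\xi_k$ are independent standard Gaussian vectors. We take $\sigma>0$ and $H\neq0$. The map $f$ is unknown and causal: $w_k$ is a Borel function of $u_0,\dots,u_k$. Write $\Theta=[A\ \ B]$ and $\phi_k=[x_k^\top\ u_k^\top]^\top$.

Given a scalar filter $W$ and an exponent $p\ge1$, let $\mathcal F$ be the class of causal maps satisfying
$$\sum_{k\ge0}\|f(u)_k\|^2\le\sum_{k\ge0}\|(Wu)_k\|^{2p}\qquad\text{for all }u\in\ell_2 .\tag{2}$$
For $p=1$, this class contains every stable causal filter whose gain is at most $|W|$ at each frequency. For $p=2$ and suitable $W$, it contains the squared high-pass filter simulated in [1, Section 7].

An *experiment* chooses $u_k$, for $0\le k<T$, as a function of $x_0,\dots,x_k$ and an independent random seed. It must satisfy $\mathbb E\sum_{k<T}\|u_k\|^2\le M^2T$ for every system under consideration.

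Fix $\delta\in(0,1/4]$ and a closed ball $\mathcal B$ around a nominal parameter $\Theta_0=[A_0\ \ B_0]$. The *minimax error* $\mathcal R_T$ is the infimum of all $\epsilon$ for which some experiment and estimator achieve
$$\sup_{\Theta\in\mathcal B,\ f\in\mathcal F}\ \mathbb P\big(\|\hat\Theta-\Theta\|>\epsilon\big)\le\delta .$$

**Related Work.** The closest results are those of [1]. Its Theorem 2 is an upper bound for least squares with a given spectrum. Its Theorem 3 is a lower bound for least squares only. The principle that an input should be rich for the dominant modes and avoid the parasitic range goes back to Ioannou and Kokotović [2]; see also [3]. Venkatasubramanian et al. [4] design multisine inputs that guarantee a prescribed accuracy under disturbances of known energy. Xin et al. [5] balance noise against a quadratic remainder by reducing the amplitude, using restarts from chosen states. Optimizing their upper bound gives $T^{-1/4}$ up to logarithms.

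Lower bounds for general estimators are known when $w=0$ [6, 7, 8, 9]. In that setting, Tsiamis and Pappas [8] show that a controllability index governs the dependence on dimension under degenerate noise. Here such indices determine the exponent of $T$. The exponents $(r-\nu)/(2r)$ and $(r-\nu)/(2r+1)$ that appear below for $p=1$ have classical counterparts in derivative estimation, with chosen and with random design points respectively [10, 11].

### 2.1. Summary of Results

Under the two assumptions below, we prove the following.

- A lower bound on $\mathcal R_T$ holds for every experiment and estimator. For $p=1$, it uses only linear time-invariant unmodeled dynamics (Section 5, Theorem 1).
- Spectral lines with least squares match this bound when it is small, with no logarithmic loss, uniformly in the noise level, the input power and the weight (Section 5, Theorem 2).
- For $p=1$, uniformly consistent estimation is possible if and only if $\inf_{0<\omega\le1}|W(e^{\mathrm i\omega})|/\omega^\nu=0$ (Section 5, Corollary 1).
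- The minimax error under white Gaussian input is determined up to constants. It depends on $W$ only through its peak gain (Section 5.1, Theorem 3).

**Assumption 1.** The matrix $A_0$ is Schur stable and $(A_0,B_0)$ is controllable. The radius of $\mathcal B$ is the small constant fixed in Lemma 3.

**Assumption 2.** The filter $W\in\mathcal H_\infty$ is outer (minimum phase). Its gain $h(\omega)=|W(e^{\mathrm i\omega})|$ is nondecreasing on $(0,\pi]$, and $h(\omega)/\omega^N$ is nonincreasing there for some integer $N\ge1$.

Assumption 2 makes $h$ continuous. It holds for $W=(1-z^{-1})^r$ with $N=\lceil r\rceil$.

Section 3 gives two statistical tools, and Section 4 describes the low-frequency structure of (1). Section 5 contains the main theorems. All proofs are in the Appendix.

**Notation.** Norms are Euclidean or operator norms. For a sequence, $\|y\|_T^2=\sum_{k<T}\|y_k\|^2$. The space $\mathcal H_\infty$ consists of the filters $G(z)=\sum_{t\ge0}G_tz^{-t}$ with real coefficients that are bounded on $|z|>1$. Filters start at rest, so $\|Gy\|_T\le\|G\|_\infty\|y\|_T$.

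The positive constants $c$, $C$, $P_0$ and $T_0$ depend only on $(A_0,B_0,H,N,p,\delta)$, and $c,C$ may change from line to line. They do not depend on $T$, $\sigma$, $M$, or otherwise on $W$, except where these are declared fixed. We write $\asymp$ for equality up to such constants.

## 3. Preliminaries

### 3.1. Two-Point Lower Bounds

Let $\bar e$ be a unit left singular vector of $H$ for its largest singular value. The following is Le Cam's method [12, Chapter 2], combined with the chain rule for relative entropy as in [6, 8].

**Lemma 1.** *Fix an experiment, a unit vector $v\in\mathbb R^{n+m}$, a number $\epsilon>0$ and a scalar causal map $g$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under*
$$(\Theta,f)=(\Theta_0,0)\qquad\text{and}\qquad(\Theta,f)=(\Theta_0+\epsilon\bar ev^\top,\,-\epsilon\bar eg).$$
*If*
$$\epsilon^2\,\mathbb E_0\|v^\top\phi-g(u)\|_T^2\le\tfrac49\sigma^2\|H\|^2,\tag{3}$$
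*then their total variation distance is at most $1/3$. Whenever that distance is at most $1/3$, every estimator has error at least $\epsilon/2$ with probability at least $1/3$ under one of the two systems.*

### 3.2. A Non-Asymptotic Bound for Least Squares

Let $\hat\Theta_{\rm LS}$ minimize $\sum_{k<T}\|x_{k+1}-\Theta\phi_k\|^2$. Let $\phi^0$ be the regressor produced by the same input and noise with $w=0$, and set
$$\Gamma=\mathbb E\sum_{k<T}\phi^0_k\phi_k^{0\top},\qquad\lambda=\lambda_{\min}(\Gamma).$$

**Lemma 2.** *Let $T\ge T_0$ and $\Theta\in\mathcal B$. Suppose that the input is deterministic, or is i.i.d. $\mathcal N(0,a^2I)$ and independent of the noise. If $\lambda>0$ and $\mathbb E\|w\|_T^2\le b^2\le c\lambda$, then with probability at least $1-\delta$,*
$$\|\hat\Theta_{\rm LS}-\Theta\|\le C(b+\sigma)/\sqrt\lambda .$$

## 4. Parameter Changes That Resemble High-Pass Dynamics

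**Definition 1 (Indices).** Let
$$\mathcal C_d=\operatorname{range}[B_0,\ A_0B_0,\dots,A_0^{d-1}B_0],\qquad \mathcal V=\operatorname{range}[H,\ A_0H,\dots,A_0^{n-1}H],$$
with $\mathcal C_0=\{0\}$. Define
$$\kappa=\min\{d:\mathcal C_d=\mathbb R^n\},\qquad\nu=\min\{d:\mathcal C_d+\mathcal V=\mathbb R^n\}.$$

Thus $\kappa$ is the controllability index, and $\nu$ is the controllability index modulo the subspace reached by the noise. We have $0\le\nu\le\kappa\le n$. Isotropic noise gives $\nu=0$. For a single input, $\kappa=n$ and $\nu=n-\dim\mathcal V$. In particular, if a single noise-free actuator drives a plant whose states are all reached by noise, then $\nu$ is the order of the actuator.

Expand the transfer function from input to regressor around zero frequency:
$$\Phi(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I\end{bmatrix}=\sum_{l\ge0}\Phi_l\,(z-1)^l .$$
For $v=(v_x,v_u)\in\mathbb R^{n+m}$, put
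$$I_d(v)=\max_{l\le d}\|v^\top\Phi_l\|,\qquad J(v)=\max_{l<n}\|v_x^\top A^lH\|.$$
These quantities measure the excitation of the direction $v$ by slow inputs and by noise.

**Lemma 3.**

*(i) At $\Theta=\Theta_0$, for each $d\in\{\nu,\kappa\}$ there is a unit vector $v$ with $\|v^\top\Phi(e^{\mathrm i\omega})\|\le C|\omega|^d$ on $[-\pi,\pi]$. For $d=\nu$, it can be chosen with $J(v)=0$.*

*(ii) If the radius of $\mathcal B$ is small enough, depending only on $(A_0,B_0,H)$, then every $\Theta\in\mathcal B$ is stable and controllable, and every unit $v$ satisfies $I_\kappa(v)\ge c$ and $I_\nu(v)+J(v)\ge c$.*

**Definition 2 (Rate).** Set
$$s=\frac{\sigma}{M\sqrt T},\qquad\tau=\Big(\frac{\sigma}{\sqrt T}\Big)^{1/p},\qquad\rho_d=\min_{1/T\le\omega\le1}\frac{\max\{s,\ \tau^{p-1}h(\omega)\}}{\omega^d},\tag{4}$$
and
$$\mathcal E_T=\operatorname{median}\{\rho_\nu,\ T^{-1/2},\ \rho_\kappa\}.\tag{5}$$

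The number $\tau$ is the amplitude of $Wu$ at which the energy of $w$ over the whole experiment can reach $\sigma^2$. The factor $\omega^{-d}$ is the cost of collinearity. Note that $\rho_\nu\le\rho_\kappa$.

The next lemma is the main step toward the lower bound. It splits the effect of a parameter change into a part hidden by the noise and a part that unmodeled dynamics can cancel. Both parts are causal and independent of the input, so one splitting works against every feedback policy.

**Lemma 4 (Causal Splitting).** *Let $0\le d\le n$, and let the row vector $F\in\mathcal H_\infty$ satisfy $\|F(e^{\mathrm i\omega})\|\le C|\omega|^d$. Then $F=D+QW$ with $D,Q\in\mathcal H_\infty$ and*
$$\rho_d\|Du\|_T\le Cs\|u\|_T\quad\text{for all }u,\qquad\qquad\rho_d\|Q\|_\infty\le C\tau^{p-1}.$$
*If $F$ is rational, then $QW$ is rational.*

## 5. Minimax Estimation Bounds under Unmodeled Dynamics

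Assumptions 1 and 2 are in force throughout this section.

**Theorem 1.** *For every $T\ge1$, every experiment and every estimator, there are $\Theta\in\mathcal B$ and $f\in\mathcal F$ such that*
$$\mathbb P\big(\|\hat\Theta-\Theta\|\ge c\min\{1,\mathcal E_T\}\big)\ge1/3 .$$
*The map $f$ can be taken time-invariant and Lipschitz on $\ell_2$. For $p=1$, it can be taken to be a stable rational filter.*

The matching experiment uses spectral lines as in [1], switched on and off smoothly. Fix a smooth function $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[1/4,3/4]$.

> **Algorithm 1: Estimation with Tuned Spectral Lines**
>
> 1. **Require** $T,\sigma,M,W,p$, the indices $\nu,\kappa$, and a sufficiently large integer constant $P_0$.
> 2. **Set** $d=\kappa$ if $\rho_\kappa\le\max\{\rho_\nu,T^{-1/2}\}$, and $d=\nu$ otherwise.
> 3. **Choose** a minimizer $\omega_*$ in the definition of $\rho_d$, and put $a=\min\{M,\ \tau/h(\omega_*)\}$.
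> 4. **Set** $\omega_1=2\pi/P$, where $P$ is an integer in $[P_0,T/4]$ closest to $1/\omega_*$.
> 5. **Apply** the following input, where $e_1,\dots,e_m$ is the standard basis:
> $$u_k=\frac{a\,\chi(k/T)}{m(d+1)}\sum_{q=1}^m\sum_{l=0}^d e_q\cos\big((q+ml)\omega_1k\big).$$
> 6. **Return** $\hat\Theta_{\rm LS}$.

**Theorem 2.** *Let $T\ge T_0$ and $\mathcal E_T\le c$. Algorithm 1 satisfies $\|u_k\|\le M$, and for all $\Theta\in\mathcal B$ and $f\in\mathcal F$,*
$$\mathbb P\big(\|\hat\Theta_{\rm LS}-\Theta\|\le C\mathcal E_T\big)\ge1-\delta .$$

When $\mathcal E_T>c$, the constant estimator $\Theta_0$ has error at most $C$. The two theorems therefore give
$$\boxed{\ \mathcal R_T\asymp\min\{1,\mathcal E_T\}\quad\text{for all }T\ge T_0.\ }$$

**Corollary 1.** *Fix $W$, $\sigma$ and $M$, and let $T\to\infty$.*

*(i) If $p=1$, then $\mathcal R_T\to0$ if and only if $\inf_{0<\omega\le1}h(\omega)/\omega^\nu=0$.*

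*(ii) If $W=(1-z^{-1})^r$ with real $r\ge1$, then*
$$\mathcal R_T\asymp T^{-\frac12\left(1-\frac1p\min\{1,\ \nu/r\}\right)}.$$

*(iii) If in addition $r\le\kappa$, then $\mathcal R_T\ge cT^{-1/2}$ with $c$ independent of $M$.*

Part (iii) applies even to isotropic noise. Without unmodeled dynamics, more input power reduces the error to order $\sigma/(M\sqrt T)$. With a filter of order $r\le\kappa$, no amount of power brings it below order $T^{-1/2}$.

**Example 1 (Actuator Lag).** Consider a noisy first-order plant behind a first-order actuator:
$$x^{(1)}_{k+1}=\tfrac12x^{(1)}_k+\tfrac12u_k,\qquad x^{(2)}_{k+1}=x^{(1)}_k+\tfrac12x^{(2)}_k+\sigma\xi_k .$$
Here $\nu=1$ and $\kappa=2$, and
$$x^{(1)}-u=-\frac{1-z^{-1}}{1-z^{-1}/2}\,u .$$
Change the parameters by adding $\epsilon(x_k^{(1)}-u_k)$ to the second equation. The first-order high-pass term $w^{(2)}=\epsilon\frac{1-z^{-1}}{1-z^{-1}/2}u$ cancels this change exactly, for every input.

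The noise here is sub-Gaussian in the sense of [1]. Thus the consistency suggested in [1, Example 2] requires more than a gain that vanishes at zero frequency. For the weight $(1-z^{-1})^2$ and $p=1$, estimation becomes possible, at the optimal rate $T^{-1/4}$.

**Remark 1.** Take $m=p=1$ and a linear $w$ with gain of order $\omega^r$. Use lines of unit amplitude at frequencies of order $\omega$. By Lemma 3(i), the information matrix of [1] satisfies $\|\bar\Phi^{-1}\|\ge c\,\omega^{-\min\{r,n\}}$. The bias term in [1, Theorem 2] is then of order at least $\omega^{r-2\min\{r,n\}}$, which vanishes with $\omega$ only if $r>2n$. Corollary 1 improves this condition to $r>\nu$ and shows that it cannot be improved further.

**Remark 2.** Exact degeneracy of the noise is not essential over a finite horizon. If independent $\mathcal N(0,\sigma_0^2I)$ noise is added to (1), the lower bound $c\min\{1,\rho_\nu,\sigma/(\sigma_0\sqrt T)\}$ still holds, with $\nu$ computed from $H$.

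### 5.1. Estimation with White Noise

Let $\mathcal R_T^{\rm wn}(a)$ be the minimax error when the input is fixed to be i.i.d. $\mathcal N(0,a^2I)$ and only the estimator is optimized.

**Theorem 3.** *For $T\ge T_0$ and every $a>0$,*
$$\mathcal R_T^{\rm wn}(a)\asymp\min\Big\{1,\ a^{p-1}h(\pi)^p+\frac{\sigma}{a\sqrt T}\Big\}.$$
*Consequently,*
$$\inf_{0<a\le M/\sqrt m}\mathcal R_T^{\rm wn}(a)\asymp\min\big\{1,\ \max\{s,\ \tau^{p-1}h(\pi)\}\big\}.$$

For $p=1$, this extends the inconsistency in [1, Theorem 3] from least squares to every estimator, in the worst case over $\mathcal F$. For $W=(1-z^{-1})^r$ with $r\ge1$ and fixed $\sigma,M$, the orders of magnitude compare as follows.

| Filter order | Minimax error | Best white noise | An optimal amplitude | An optimal frequency |
|---|---|---|---|---|
| $r>\nu$ | $T^{-\frac12+\frac{\nu}{2pr}}$ | $T^{-\frac12+\frac1{2p}}$ | $1$ | $T^{-\frac1{2pr}}$ |
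| $r\le\nu$, $p>1$ | $T^{-\frac12+\frac1{2p}}$ | $T^{-\frac12+\frac1{2p}}$ | $T^{-\frac1{2p}}$ | $1$ |
| $r\le\nu$, $p=1$ | $1$ | $1$ | any | any |

The lower bound in Theorem 3 uses a discontinuous nonlinear map. White noise remains polynomially suboptimal when the unmodeled dynamics are known to be linear.

**Proposition 1.** *Fix $\sigma$, $M$, $p=1$ and $W=(1-z^{-1})^r$, with $r\ge1$ and $r>\nu$. Restrict $\mathcal F$ to stable rational filters. Then for every $a\le M$,*
$$\mathcal R_T^{\rm wn}(a)\ge c\,T^{-(r-\nu)/(2r+1)},$$
*whereas Algorithm 1 achieves order $T^{-(r-\nu)/(2r)}$.*

**Example 2 (Squared High-Pass Filter).** The simulations of [1] correspond to $p=2$ and $W$ proportional to $(1-\beta z^{-1})/(1-\alpha z^{-1})$, with $0<\alpha<\beta\le1$. Assumption 2 holds with $N=1$. Take a stable, controllable plant with isotropic noise, and consider the worst case over $\mathcal F$.

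The estimation experiment of [1] uses $\beta=1$. There spectral lines achieve the rate $T^{-1/2}$, while the best white noise achieves $T^{-1/4}$. Its regret experiments use $\beta=0.9$. For that filter $h$ is bounded away from zero, and both rates are $T^{-1/4}$.

## 6. Conclusions

For stable, controllable systems with Gaussian noise and unmodeled dynamics satisfying (2), the local minimax error is given by the median (5), truncated at a constant. Properly tuned spectral lines attain it, so feedback, randomization and more elaborate estimators can improve only the constant. For the weight $(1-z^{-1})^r$, they improve on the rate of white noise exactly when $r>\nu$.

The tuning requires knowledge of $W$, $p$, $\sigma$ and the two indices. We have not tracked the dependence of the constants on the dimension, and we do not claim that Proposition 1 is sharp. The upper bounds do not cover unmodeled dynamics driven by the state.

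# Appendix

**Organization of the appendix.** Appendices A–C prove the four lemmas. Appendices D–F prove Theorems 1 and 2 and Corollary 1. Appendix G treats white noise.

We use Smirnov's theorem [13, Theorem 2.11] in the following form. If $G\in\mathcal H_\infty$, $W$ is outer, and $\|G\|\le b|W|$ almost everywhere on the unit circle, then $G/W\in\mathcal H_\infty$ and $\|G/W\|_\infty\le b$.

By Lemma 3(ii) and compactness, $\|A^t\|\le C\gamma^t$ on $\mathcal B$ for some constant $\gamma<1$. The same holds for the companion matrix of the characteristic polynomial of $A$.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Condition on the seed and the past. The two laws of $x_{k+1}$ are Gaussian with covariance $\sigma^2HH^\top$. Their means differ by $\epsilon\bar e\,(v^\top\phi_k-g(u)_k)$. Since $\bar e$ is an eigenvector of this covariance with eigenvalue $\sigma^2\|H\|^2$, the chain rule gives
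$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac{\epsilon^2\,\mathbb E_0\|v^\top\phi-g(u)\|_T^2}{2\sigma^2\|H\|^2}\le\frac29 .$$
Pinsker's inequality bounds the total variation distance by $1/3$. The open balls of radius $\epsilon/2$ around the two parameters are disjoint. Hence the two error probabilities sum to at least $2/3$. ∎

**Proof of Lemma 2.** Let $Y=\sum_{k<T}\phi_k\phi_k^\top$, and define $Y^0$ in the same way from $\phi^0$.

*Step 1: concentration of $Y^0$.* Fix $v$. The vector $(v^\top\phi_k^0)_{k<T}$ is Gaussian, with some mean $\mu$ and covariance $\Sigma$. Its centered part is $\sum_{t\le k}G_t\zeta_{k-t}$, where the $\zeta_k$ are independent standard Gaussian vectors. For $t\ge1$ we have $G_t=v_x^\top A^{t-1}E$. Here $E=\sigma H$ for a deterministic input, and $E=[aB\ \ \sigma H]$ for white noise.

By the Cayley–Hamilton theorem, $A^t$ is a linear combination of $I,\dots,A^{n-1}$. Its coefficients are entries of the $t$th power of the companion matrix, so they are at most $C\gamma^t$ in size. Therefore
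$$\|\Sigma\|\le\Big(\sum_{t\ge0}\|G_t\|\Big)^2\le C\sum_{t\le n}\|G_t\|^2\le\frac{C\operatorname{tr}\Sigma}{T-n}.$$
Since $v^\top\Gamma v=\operatorname{tr}\Sigma+\|\mu\|^2$,
$$\operatorname{Var}(v^\top Y^0v)=2\operatorname{tr}\Sigma^2+4\mu^\top\Sigma\mu\le4\|\Sigma\|\,v^\top\Gamma v\le\frac CT(v^\top\Gamma v)^2 .$$
Apply this with $v=\Gamma^{-1/2}(e_q\pm e_l)$, for basis vectors of $\mathbb R^{n+m}$. Polarization gives
$$\mathbb E\|\Gamma^{-1/2}Y^0\Gamma^{-1/2}-I\|_F^2\le C/T.$$
For $T\ge T_0$, it follows that $Y^0\succeq\Gamma/2$ with probability at least $1-\delta/3$.

*Step 2: the effect of $w$.* Stability gives $\|\phi-\phi^0\|_T\le C\|w\|_T$. By Markov's inequality, $\|w\|_T\le Cb$ with probability at least $1-\delta/3$. Suppose that this event and that of Step 1 both hold, and that $b^2\le c\lambda$ with $c$ small. Then every $v$ satisfies
$$\|v^\top\phi\|_T\ge\sqrt{v^\top\Gamma v/2}-Cb\|v\|\ge\tfrac12\sqrt{v^\top\Gamma v}.$$
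Thus $Y\succeq\Gamma/4$.

*Step 3: the noise term.* Let $S=\sum_{k<T}\phi_k(\sigma H\xi_k)^\top$. Its summands are martingale differences, so
$$\mathbb E\|\Gamma^{-1/2}S\|_F^2=\sigma^2\|H\|_F^2\,\mathbb E\operatorname{tr}(\Gamma^{-1}Y)\le C\sigma^2(n+m+b^2/\lambda)\le C\sigma^2 .$$
Hence $\|\Gamma^{-1/2}S\|\le C\sigma$ with probability at least $1-\delta/3$.

Finally,
$$\hat\Theta_{\rm LS}-\Theta=\Big(\sum_{k<T}w_k\phi_k^\top+S^\top\Big)Y^{-1},\qquad\Big\|\sum_{k<T}w_k\phi_k^\top Y^{-1/2}\Big\|\le\|w\|_T .$$
On the three events, the error is at most $2\lambda^{-1/2}\big(\|w\|_T+2\|\Gamma^{-1/2}S\|\big)\le C(b+\sigma)/\sqrt\lambda$. ∎

## Appendix B. Proof of Lemma 3

Take $\Theta=\Theta_0$ and $R=(I-A_0)^{-1}$. Then
$$\Phi_0=\begin{bmatrix}RB_0\\ I\end{bmatrix},\qquad\Phi_l=(-1)^l\begin{bmatrix}R^{l+1}B_0\\0\end{bmatrix}\quad(l\ge1).$$
Fix $d\ge0$ and put $y^\top=v_x^\top R^{d+1}$. The condition $I_d(v)=0$ says that $v_u^\top=-v_x^\top RB_0$ and that $y^\top(I-A_0)^tB_0=0$ for $0\le t<d$. The latter means $y\perp\mathcal C_d$. Since $R\mathcal V=\mathcal V$, the condition $J(v)=0$ means $y\perp\mathcal V$.

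Consequently, a nonzero $v$ with $I_d(v)=0$ exists exactly when $d<\kappa$. A nonzero $v$ with $I_d(v)=J(v)=0$ exists exactly when $d<\nu$.

Taking $d=\kappa-1$ or $d=\nu-1$ proves (i), by Taylor's theorem and the boundedness of $\Phi$ on the unit circle. If $\nu=0$, take any unit $v$ with $v_x=0$.

The functions $I_\kappa$ and $I_\nu+J$ are positive on the unit sphere at $\Theta_0$, and are continuous in $(\Theta,v)$. Stability and controllability are open conditions. Compactness of the sphere now gives (ii). ∎

## Appendix C. Proof of Lemma 4

We construct a scalar rational filter $K$ and set $D=FK$ and $Q=F(1-K)/W$. By symmetry, it suffices to consider $\omega\in(0,\pi]$. Write $\tilde h=\tau^{p-1}h$.

If $\tilde h(1)\le s$, then $\rho_d\le s$ and $K=1$ works. Otherwise, let $\Omega$ be the smallest $\omega\in[1/T,1]$ with $\tilde h(\omega)\ge s$. We claim that
$$\rho_d\,\omega^d\min\{1,\omega/\Omega\}^N\le\pi^d\,\tilde h(\omega)\qquad(0<\omega\le\pi).\tag{6}$$
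On $[\Omega,1]$, this follows from (4). On $[1,\pi]$, it follows from $\rho_d\le\tilde h(1)\le\tilde h(\omega)$. For $\omega<\Omega$, the left side is at most
$$\rho_d\Omega^d(\omega/\Omega)^N\le\tilde h(\Omega)(\omega/\Omega)^N\le\tilde h(\omega),$$
by Assumption 2. This proves (6).

By (6) and Smirnov's theorem, the required bound on $Q$ holds whenever
$$|1-K(e^{\mathrm i\omega})|\le C\min\{1,\omega/\Omega\}^N .\tag{7}$$
We obtain such filters by the classical device of taking a polynomial in a simple filter; compare [14].

*Case $\Omega=1/T$.* Take $K=1-(1-z^{-T})^N$. Since $|1-e^{-\mathrm iT\omega}|\le\min\{2,T\omega\}$, (7) holds. The filter $K$ contains a delay of $T$ steps, so $\|Du\|_T=0$.

*Case $\Omega>1/T$.* By continuity, $\tilde h(\Omega)=s$, and so $\rho_d\Omega^d\le s$. Take $K=K_\Omega$, where
$$L(z)=\frac{\Omega}{\Omega+1-z^{-1}},\qquad K_\Omega=1-(1-L^{n+1})^N .$$
We have $|\Omega+1-e^{-\mathrm i\omega}|^2\ge\Omega^2+|1-e^{-\mathrm i\omega}|^2$. Hence
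$$|L|\le\min\{1,\pi\Omega/(2\omega)\},\qquad|1-L|\le\min\{1,\omega/\Omega\}.$$
The bound $|1-L^{n+1}|\le(n+1)|1-L|$ gives (7). The binomial theorem gives
$$|K_\Omega(e^{\mathrm i\omega})|\le2^N|L|^{n+1}\le C\min\{1,\Omega/\omega\}^{n+1}.\tag{8}$$
Since $d\le n$, we obtain $\rho_d\|D\|_\infty\le C\rho_d\Omega^d\le Cs$. ∎

## Appendix D. Proof of Theorem 1

Since $\rho_\nu\le\rho_\kappa$,
$$\min\{1,\mathcal E_T\}=\max\big\{\min\{1,\rho_\nu\},\ \min\{T^{-1/2},\rho_\kappa\}\big\}.$$
Let $c_0$ be a small constant. It suffices to apply Lemma 1 in each of the following cases, with $v$ given by Lemma 3(i):

- (a) $d=\nu$ and $\epsilon=c_0\min\{1,\rho_\nu\}$, with $J(v)=0$;
- (b) $d=\kappa$ and $\epsilon=c_0\min\{T^{-1/2},\rho_\kappa\}$.

In both cases $\epsilon\le c_0\rho_d$, and $\Theta_0+\epsilon\bar ev^\top\in\mathcal B$ for small $c_0$. Apply Lemma 4 to $F=v^\top\Phi$, evaluated at $\Theta_0$, to get $F=D+QW$.

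*The unmodeled dynamics.* For $p=1$, let $\psi$ be the identity. For $p>1$, let $\psi$ be the dead zone
$$\psi(y)=(1-\tau/\|y\|)_+\,y,\qquad\psi(0)=0 .$$
In both cases, $\psi$ is Lipschitz and
$$\tau^{p-1}\|\psi(y)\|\le\|y\|^p,\qquad\|y-\psi(y)\|\le\tau .\tag{9}$$
Set $g(u)=Q\,\psi(Wu)$, with $\psi$ applied at each time, and let $f=-\epsilon\bar eg$. Since $\epsilon\|Q\|_\infty\le Cc_0\tau^{p-1}$, the first inequality in (9) shows that $f\in\mathcal F$ for small $c_0$. This map is time-invariant and Lipschitz. For $p=1$, it is the rational filter $-\epsilon\bar eQW$.

*Indistinguishability.* Under $\mathbb P_0$, we have $v^\top\phi=Fu+\sigma G\xi$, where $G(z)=v_x^\top(zI-A_0)^{-1}H$. This identity holds path by path, whatever feedback generates $u$. Therefore
$$v^\top\phi-g(u)=Du+Q\big(Wu-\psi(Wu)\big)+\sigma G\xi .\tag{10}$$
By Lemma 4 and the power constraint,
$$\epsilon^2\,\mathbb E_0\|Du\|_T^2\le Cc_0^2s^2M^2T=Cc_0^2\sigma^2 .$$
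By Lemma 4 and (9),
$$\epsilon^2\big\|Q\big(Wu-\psi(Wu)\big)\big\|_T^2\le Cc_0^2\tau^{2p}T=Cc_0^2\sigma^2 .$$
In case (a), $G=0$. In case (b),
$$\epsilon^2\sigma^2\,\mathbb E\|G\xi\|_T^2\le C\epsilon^2\sigma^2T\le Cc_0^2\sigma^2 .$$
Thus (3) holds for small $c_0$, and Lemma 1 completes the proof. ∎

For Remark 2, use case (a) with $\epsilon=c_0\min\{1,\rho_\nu,\sigma/(\sigma_0\sqrt T)\}$. The added noise contributes a term of expected energy at most $C\sigma_0^2T$ to (10). It also enlarges the one-step covariance, so the relative entropy bound in Lemma 1 remains valid.

## Appendix E. Proof of Theorem 2

Clearly $\|u_k\|\le a\le M$. The choices in Algorithm 1 give
$$\omega_1\asymp\omega_*,\qquad ah(\omega_*)\le\tau,\qquad Ta^2\omega_*^{2d}=\sigma^2/\rho_d^2 .\tag{11}$$
The last identity holds because $\sigma/(a\sqrt T)=\max\{s,\tau^{p-1}h(\omega_*)\}$.

*Step 1: the energy of $w$ is at most $C\sigma^2$.* Summation by parts $N+2$ times gives
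$$\Big|\sum_k\chi(k/T)e^{-\mathrm ik\theta}\Big|\le CT(1+T|\theta|)^{-N-2}\qquad(|\theta|\le\pi).$$
Let $\Delta(\theta)$ be the distance on the circle from $\theta$ to the set of frequencies $\pm(q+ml)\omega_1$. The Fourier transform of the input then satisfies
$$\|\hat u(\theta)\|\le CaT\big(1+T\Delta(\theta)\big)^{-N-2}.$$
Since $\omega_*\ge1/T$, we have $|\theta|\le C\omega_*(1+T\Delta(\theta))$. Assumption 2 gives $h(|\theta|)\le Ch(\omega_*)(1+T\Delta(\theta))^N$. Hence
$$h(|\theta|)\,\|\hat u(\theta)\|\le C\tau T\big(1+T\Delta(\theta)\big)^{-2}.$$
Fourier inversion yields $\sup_k\|(Wu)_k\|\le C\tau$. Parseval's identity yields $\sum_k\|(Wu)_k\|^2\le C\tau^2T$. By (2),
$$\|w\|_T^2\le C\tau^{2p}T=C\sigma^2 .\tag{12}$$

*Step 2: excitation by the input.* Let $2c_1$ be the constant in Lemma 3(ii). We claim that, for every $\Theta\in\mathcal B$ and every unit $v$,
$$I_d(v)\ge c_1\quad\Longrightarrow\quad\|v^\top\Phi u\|_T^2\ge c\,\sigma^2/\rho_d^2 .\tag{13}$$
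Write $F=v^\top\Phi$ and $z_{q,l}=e^{\mathrm i(q+ml)\omega_1}$. Uniformly on $\mathcal B$,
$$F(z_{q,l})e_q=\sum_{t=0}^d(v^\top\Phi_te_q)\,\omega_1^t\Big(\frac{z_{q,l}-1}{\omega_1}\Big)^t+O(\omega_1^{d+1}).$$
For fixed $q$, the nodes $(z_{q,l}-1)/\omega_1$ tend to the distinct points $\mathrm i(q+ml)$ as $\omega_1\to0$. Their Vandermonde matrix therefore has a bounded inverse when $P_0$ is large. Enlarging $P_0$ if necessary,
$$\max_{q,l}|F(z_{q,l})e_q|\ge c\,\omega_1^dI_d(v)-C\omega_1^{d+1}\ge c\,\omega_1^d .$$

Let $\bar u$ be the input of Algorithm 1 without the factor $\chi$, defined for all $k\in\mathbb Z$. Its frequencies are distinct multiples of $2\pi/P$, and they lie in $(0,\pi)$ once $P_0>2m(n+1)$. By orthogonality, the mean square of the steady-state response $F\bar u$ over one period is
$$\frac{a^2}{2m^2(d+1)^2}\sum_{q,l}|F(z_{q,l})e_q|^2\ge c\,a^2\omega_*^{2d}.$$

Since $P\le T/4$, the interval $[T/2,3T/4]$ contains whole periods of total length at least $T/10$. For $k$ in this interval, $u$ and $\bar u$ agree on $[k-T/4,k]$. Hence
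$$|(Fu)_k-(F\bar u)_k|\le Ca\gamma^{T/4}.$$
For $T\ge T_0$, this is negligible compared with $a\omega_*^d\ge aT^{-n}$. Thus $\|Fu\|_T^2\ge cTa^2\omega_*^{2d}$, and (11) gives (13).

*Step 3: conclusion.* For unit $v$, separating the mean and the variance of $v^\top\phi^0_k$ gives
$$v^\top\Gamma v\ge\|v^\top\Phi u\|_T^2+\sigma^2(T-n)J(v)^2 .$$
By Lemma 3(ii) and (13),
$$\lambda\ge c\sigma^2\rho_\kappa^{-2}\quad\text{if }d=\kappa,\qquad\qquad\lambda\ge c\sigma^2\min\{\rho_\nu^{-2},T\}\quad\text{if }d=\nu .$$
Since $\mathcal E_T=\min\{\rho_\kappa,\max\{\rho_\nu,T^{-1/2}\}\}$, the choice of $d$ gives $\lambda\ge c\sigma^2/\mathcal E_T^2$ in both cases. By (12), Lemma 2 applies with $b=C\sigma$ whenever $\mathcal E_T\le c$. It bounds the error by $C\mathcal E_T$. ∎

## Appendix F. Proof of Corollary 1

We have $\rho_\nu\le\mathcal E_T\le\max\{\rho_\nu,T^{-1/2}\}$. For $p=1$, the quantity $\rho_\nu$ decreases to $\inf_{0<\omega\le1}h(\omega)/\omega^\nu$ as $T\to\infty$. This proves (i).

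For (ii), $h(\omega)\asymp\omega^r$ and $\tau\asymp T^{-1/(2p)}$. The function minimized in (4) is therefore of order
$$T^{-1/2}\max\big\{\omega^{-d},\ T^{1/(2p)}\omega^{r-d}\big\}.$$
If $d\le r$, this expression is smallest at $\omega=T^{-1/(2pr)}\in[1/T,1]$. If $d\ge r$, it is smallest at $\omega=1$. Hence
$$\rho_d\asymp T^{-\frac12+\frac1{2p}\min\{1,\ d/r\}}.$$
In particular $\rho_\nu\ge cT^{-1/2}$, so $\mathcal E_T\asymp\rho_\nu$.

For (iii), $r\le\kappa$ implies $\rho_\kappa\ge c\tau^{p-1}\ge cT^{-1/2}$ for every $M$. Now use $\mathcal E_T\ge\min\{T^{-1/2},\rho_\kappa\}$ in Theorem 1. ∎

## Appendix G. Proofs of Theorem 3 and Proposition 1

**Upper bound in Theorem 3.** Extend the input by zero for $k\ge T$. Then $(Wu)_k\sim\mathcal N(0,s_k^2I)$, where
$$s_k\le ah(\pi),\qquad\sum_ks_k^2\le Ta^2h(\pi)^2 .$$
By (2), $\mathbb E\|w\|_T^2\le CT(ah(\pi))^{2p}$. For unit $v$, controllability on the compact set $\mathcal B$ gives
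$$v^\top\Gamma v\ge(T-n)a^2\Big(\|v_u\|^2+\sum_{l<n}\|v_x^\top A^lB\|^2\Big)\ge cTa^2 .$$
If $a^{p-1}h(\pi)^p+\sigma/(a\sqrt T)\le c$, Lemma 2 gives the claimed bound. Otherwise the constant estimator $\Theta_0$ gives it.

**Lower bound in Theorem 3.** Take $v=(0,e_1)$, so that $v^\top\phi_k=e_1^\top u_k$. Lemma 1 with $g=0$ gives the lower bound $c\min\{1,\sigma/(a\sqrt T)\}$.

For the other term, let $\epsilon=c_0\min\{1,a^{p-1}h(\pi)^p\}$. Define $g(u)_k=e_1^\top u_k$ if
$$\epsilon^2\|u\|_t^2\le\sum_{l<t}\|(Wu)_l\|^{2p}\qquad\text{for all }1\le t\le k+1,\tag{14}$$
and $g(u)_k=0$ otherwise. The map $f=-\epsilon\bar eg$ is causal and satisfies (2) by construction. As long as (14) holds, it cancels the parameter change exactly.

Let $\nabla=1-z^{-1}$. Assumption 2 gives $h(\omega)\ge h(\pi)\pi^{-N}|1-e^{-\mathrm i\omega}|^N$. By Smirnov's theorem, $h(\pi)\pi^{-N}\nabla^N/W$ is a causal contraction. Write $u=a\zeta$. Jensen's inequality then gives
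$$\sum_{l<t}\|(Wu)_l\|^{2p}\ge t^{1-p}\|Wu\|_t^{2p}\ge t^{1-p}\big(ah(\pi)\pi^{-N}\big)^{2p}\|\nabla^N\zeta\|_t^{2p}.$$
Extend $\zeta$ to an infinite i.i.d. sequence. Condition (14) holds at all times provided that
$$c_0^2\pi^{2Np}\le X:=\inf_{t\ge1}\frac{(\|\nabla^N\zeta\|_t^2/t)^p}{\|\zeta\|_t^2/t}.$$
Almost surely, each ratio is positive, because $(\nabla^N\zeta)_0=\zeta_0\ne0$. By the ergodic theorem, the ratios converge to a positive constant. Hence $X>0$ almost surely.

The law of $X$ depends only on $(m,N,p)$. For small $c_0$, condition (14) therefore holds at all times with probability at least $2/3$. Drive both systems of Lemma 1 with the same input and noise. Their trajectories agree on this event, so the total variation distance is at most $1/3$. Lemma 1 gives the lower bound $\epsilon/2$.

**Optimizing the amplitude.** If $ah(\pi)\ge\tau$, then $a^{p-1}h(\pi)^p\ge\tau^{p-1}h(\pi)$. Otherwise, $\sigma/(a\sqrt T)\ge\tau^{p-1}h(\pi)$. Also, $\sigma/(a\sqrt T)\ge s$ for every admissible $a$. The choice $a=\min\{M/\sqrt m,\ \tau/h(\pi)\}$ matches these bounds up to a constant. ∎

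**Proof of Proposition 1.** Take $v$ from Lemma 3(i), with $d=\nu$ and $J(v)=0$, and put $F=v^\top\Phi$. With $K_\Omega$ as in Appendix C, set
$$\Omega=T^{-1/(2r+1)},\qquad\epsilon=c_0\Omega^{r-\nu},\qquad g=F(1-K_\Omega).$$
The bounds (7) and (8) hold for $K_\Omega$ for every $\Omega>0$. Since $\nu<r\le N$, (7) gives
$$\epsilon\|g(e^{\mathrm i\omega})\|\le Cc_0\,\Omega^{r-\nu}\omega^\nu\min\{1,\omega/\Omega\}^N\le Cc_0\,\omega^r .$$
Thus the rational filter $-\epsilon\bar eg$ belongs to $\mathcal F$ for small $c_0$.

Under $\mathbb P_0$, we have $v^\top\phi-g(u)=FK_\Omega u$. Since the input is white, (8) gives
$$\epsilon^2\,\mathbb E_0\|FK_\Omega u\|_T^2\le C\epsilon^2Ta^2\int_0^\pi\omega^{2\nu}\min\{1,\Omega/\omega\}^{2n+2}\,d\omega\le Cc_0^2M^2T\Omega^{2r+1}=Cc_0^2M^2 .$$
As $\sigma$ and $M$ are fixed, (3) holds for small $c_0$, and Lemma 1 gives the lower bound. The statement about Algorithm 1 follows from Theorem 2 and Appendix F. ∎
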